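# SEPARATING STRUCTURE FROM MEASUREMENT: WHEN A NORMAL RESIDUAL IDENTIFIES A LATENT REGRESSION WHOSE OUTCOME HAS AN UNKNOWN MEASUREMENT MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curved trend among factor scores may come from the structural equation or from the way the outcome is measured. We determine when the two sources can be separated. Let $\eta=H(\xi)+\zeta$ be a scalar latent outcome, where $H$ is continuous and non-constant on a connected support, and $\zeta$ is independent of $\xi$ and has a normal component. The indicators $y$ depend on $\eta$ through a completely unknown mechanism, and the joint distribution of $(\xi,y)$ is taken as identified. Within this class, $H$ is identified up to location and scale unless the true mechanism is mirror symmetric or, in a precise sense, essentially binary. Both exceptions give rise to non-identification. One three-category item suffices when the truth is an ordinal probit or logit model with a normal residual, even though the analyst does not know this. With normal residuals and further conditions, we also identify recursive models with unknown nonlinear indicators, and chains of unmeasured mediators. We give a consistent estimator for Lipschitz $H$, and show that the identification is at best logarithmically stable.

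## 1. Introduction

A structural equation model (SEM) explains observed variables through two layers of functions. The structural layer connects latent variables to each other, and the measurement layer connects them to their indicators. Substantive claims about curvature and interaction concern the first layer, while the data reflect both.

We study the equation
$$\eta=H(\xi)+\zeta,\qquad y\mid(\xi,\eta)\sim M(\eta,\cdot),\tag{1}$$
where $\eta$ is scalar and $M$ is a Markov kernel, called the measurement model. Grønneberg and Irmer (2024) showed that when measurement is linear, regression among Bartlett scores recovers $H$ as the number $d_x$ of indicators of $\xi$ grows. In their Appendix F.2 they consider indicators $y=G(\eta)+\varepsilon$ with unknown $G$. The trend then mixes $G$ with $H$. They found no non-parametric identification result that separates the two, and they judged such a result hard to obtain.

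To see the difficulty, let $\zeta$ be standard normal and $\varepsilon$ have mean zero, and compare
$$\eta=\xi+\zeta,\quad y=\eta^3+\varepsilon\qquad\text{with}\qquad \eta=\xi^3+3\xi+\zeta,\quad y=\eta+\varepsilon .$$
Both systems give $\mathbb E[y|\xi]=\xi^3+3\xi$. These two can be told apart by their conditional variances. With $M$ unrestricted, however, the variance and every other feature of $y$ may depend on $\eta$ in an arbitrary way. One would then expect that any smooth monotone distortion of $H$ can be undone by changing $M$.

We show that this expectation is usually wrong when $\zeta$ is independent of $\xi$ and has a normal component. Independent normal residuals are a standard assumption in nonlinear SEM (e.g., Klein & Moosbrugger, 2000). The normal component makes the distribution of $y$ an entire function of $H(\xi)$ with restricted growth, and such functions have very few reparametrizations. We classify them. The classification requires no local independence, additivity, monotonicity, continuity or moments of the indicators.

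We work at the population level, except in Section 3. The measurement of $\xi$ is assumed to be dealt with by existing methods.

### 1.1. Earlier Work and an Overview of the Contributions.

That an unknown response scale can create or remove an interaction is an old concern (Loftus, 1978). Bond and Lang (2019) raise a related objection to the analysis of ordinal survey items.

The closest model is that of Breunig and Martin (2021), who study eq. (1) with an independent residual and a monotone $\mathbb E[y|\eta]$. They identify $H$ up to an increasing transformation. To reach location and scale they assume that $H$ is additively separable, which is often the very hypothesis under study. We leave the form of $H$ free and use a normal component in the residual instead.

Other results restrict the measurement. In transformation models, $y$ is an error-free monotone function of $\eta$ (Horowitz, 1996; Chiappori, Komunjer, & Kristensen, 2015). Khemakhem, Kingma, Monti, and Hyvärinen (2020) obtain affine identification with an injective link and additive noise of known distribution. Gassiat, Le Corff, and Lehéricy (2022) remove unknown additive noise under tail and dependence conditions on the signal. The approach of Hu and Schennach (2008) allows non-additive errors. Here it would require two conditionally independent measurements of $\eta$, and an injectivity condition that finitely many ordinal items cannot meet.

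Our main result, Theorem 1, gives a necessary and sufficient condition for a measurement model to identify every $H$ against all competing measurement models. To our knowledge, no such result was available. Its proof adapts the idea of a greatest common right factor of entire functions (Eremenko & Rubel, 1996), and combines it with classical growth theorems of Pólya and Wiman.

Two applications follow. Theorem 2 solves the outcome side of the problem of Grønneberg and Irmer for recursive systems with normal residuals and injective links. Theorem 3 concerns chains of unmeasured mediators. Cai, Qiao, Zhang, Zhang, and Hao (2019) studied the causal direction of such chains, whereas we identify their individual equations.

### 1.2. Plan of the Paper.

Section 2 contains the identification results, and Section 3 treats estimation and stability. Section 4 gives examples. All proofs are in the appendix.

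## 2. Identification of $H$ under an Unknown Measurement Model

**Assumption 1.** Suppose eq. (1) holds, $y$ takes values in a Polish space, and

1. the support $\mathcal X\subseteq\mathbb R^{d_\xi}$ of $\xi$ is connected, and $H$ is continuous and non-constant on $\mathcal X$;
2. $\zeta\sim N(0,\sigma^2)$ for some $\sigma>0$, and $\zeta$ is independent of $\xi$.

Part 2 covers every residual $\zeta+\zeta'$ in which $\zeta'$ is a further independent term with an arbitrary distribution. We then replace $M(z,\cdot)$ by $\mathbb EM(z+\zeta',\cdot)$, and all conditions below refer to this kernel. This is what we mean by a *normal component*. Its variance is unknown and may be arbitrarily small.

**Assumption 2.** The joint distribution of $(\xi,y)$ is identified.

This is immediate if $\xi$ is observed. If $\xi$ follows a linear factor model, the assumption holds by deconvolution when the Bartlett score error is independent of $(\xi,y)$ and has a known, nowhere vanishing characteristic function. It also holds in the limit $d_x\to\infty$ under Proposition 3 of Grønneberg and Irmer (2024). If $\xi$ is determined only up to a homeomorphism, as is unavoidable when its own links are unknown, our conclusions apply to the random variable $H(\xi)$.

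Let $E$ be the Banach space of complex measures on the sample space of $y$, with the total variation norm. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The *response curve* $F=N_\sigma M$ is
$$F(w)(B)=\int M(z,B)\,\varphi_\sigma(z-w)\,dz,\qquad w\in\mathbb C .$$
Thus $F(H(x))$ is the distribution of $y$ given $\xi=x$. The map $F:\mathbb C\to E$ is entire, satisfies $F(\bar w)=\overline{F(w)}$, and obeys
$$|F(w)(B)|\le e^{(\operatorname{Im}w)^2/(2\sigma^2)}\,F(\operatorname{Re}w)(B).\tag{2}$$

Two triples $(H,\sigma,M)$ and $(\tilde H,\tilde\sigma,\tilde M)$ that satisfy Assumption 1 are *equivalent* if they give the same distribution of $(\xi,y)$. By continuity, this means $F\circ H=\tilde F\circ\tilde H$ on $\mathcal X$. Under Assumption 2, the equivalence class is what the data determine. A change of units for $\eta$ gives an equivalent triple, so identification up to location and scale is the most that can hold.

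**Definition 1.** The response curve is *symmetric* about $c\in\mathbb R$ if $F(c+w)=F(c-w)$ for all $w$. It is *essentially binary* if $F=\Gamma\circ p$, where $\Gamma:\mathbb C\to E$ is entire and $p$ is a non-constant entire function that is real and bounded on $\mathbb R$.

Normal smoothing is injective on bounded functions, so symmetry means that $M(c+z,\cdot)=M(c-z,\cdot)$ for almost all $z$. A single informative binary item is essentially binary: take $p$ to be its success probability and $\Gamma(z)=(1-z,z)$.

**Theorem 1.** *Let $(H,\sigma,M)$ satisfy Assumption 1.*

1. *If $F$ is neither symmetric nor essentially binary, then every equivalent triple has $\tilde H=aH+b$ for constants $a\ne0$ and $b$.*
2. *Let $F$ be symmetric about $c$. Then every continuous $\tilde H$ with $(H-c)^2=\tilde H^2+\beta$ for some $\beta\ge0$ belongs to an equivalent triple. If $F$ is not essentially binary, every equivalent triple satisfies $(H-c)^2=(a\tilde H+b)^2+\beta$ for real constants $a\neq0$, $b$ and $\beta$.*
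3. *Let $F=\Gamma\circ p$ be essentially binary and let $H$ be bounded. Then for every continuous increasing $T:\mathbb R\to\mathbb R$, the function $T(p(H))$ is a uniform limit of functions $\tilde H$ from equivalent triples.*

*In particular, $(\sigma,M)$ identifies every $H$ allowed by Assumption 1 up to location and scale if and only if $F$ is neither symmetric nor essentially binary.*

*Proof.* See Section A.3. □

The condition in part 1 concerns only the true model. The competing kernel $\tilde M$ is unrestricted.

### 2.1. Measurement Models That Satisfy the Condition.

Call $F$ *regular* if it is one-to-one outside a countable subset of $\mathbb C$. A regular curve is clearly not symmetric. Nor is it essentially binary, since the function $p$ in Definition 1 is transcendental and so takes all values but at most one infinitely often. Theorem 1 (1) therefore applies to regular curves.

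Call $M$ *complete* if $\rho\in L^1(\mathbb R)$ and $\int\rho(z)M(z,\cdot)\,dz=0$ imply $\rho=0$.

**Proposition 1.** *The curve $F=N_\sigma M$ is regular in each of the following cases.*

1. *$M$ is complete.*
2. *$F$ is not symmetric, and the family $\{F(v):v\in\mathbb R\}$ is not tight.*
3. *There are events with $M(z,B_1)=g_1(z)$ and $M(z,B_2)=g_2(z-b)$, where $g_1,g_2$ are monotone and non-constant, and $b$ lies outside a countable set that depends only on $g_1,g_2,\sigma$.*
4. *There are events as in part 3, where $g_1=g_2$ is a normal or logistic distribution function and $b\ne0$.*

*Proof.* See Section A.4. □

Consider $y=G(\eta)+\varepsilon$, with $G$ continuous and $\varepsilon$ independent of $(\xi,\eta)$. Part 1 applies when $G$ is injective and the characteristic function of $\varepsilon$ is non-zero on a dense set. Part 2 applies, whatever the distribution of $\varepsilon$, when $\|G(z)\|\to\infty$ in at least one direction and $G$ is not symmetric about a point. In both cases one indicator is enough, and several indicators may have arbitrarily dependent errors.

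Parts 3 and 4 cover one ordinal item with three categories, through $B_1=\{y\ge1\}$ and $B_2=\{y\ge2\}$. They also cover two binary items, with or without local independence.

### 2.2. Recursive Systems and Unmeasured Mediators.

We next identify the measurement layer as well. Consider
$$\eta_j=H_j(\xi,\eta_1,\dots,\eta_{j-1})+\zeta_j,\qquad y_j=G_j(\eta_j)+\varepsilon_j,\qquad j=1,\dots,d_\eta,\tag{3}$$
where each $y_j$ is a block of one or more indicators.

**Assumption 3.** The support of $\xi$ is connected, all $H_j$ and $G_j$ are continuous, and no $H_j$ is constant. The variables $\xi,\zeta_1,\dots,\zeta_{d_\eta},\varepsilon_1,\dots,\varepsilon_{d_\eta}$ are independent, and $\zeta_j\sim N(0,\sigma_j^2)$ with $\sigma_j>0$.

**Theorem 2.** *Let two systems of the form (3) satisfy Assumption 3 and give the same distribution of $(\xi,y_1,\dots,y_{d_\eta})$. Suppose that in the first system each $G_j$ is injective and each $\varepsilon_j$ has a characteristic function that is non-zero on a dense set. If some $G_j$ is affine, suppose also that $\operatorname{Cov}\varepsilon_j$ is finite and the same in both systems.*

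*Then the systems have the same $H_j$, $\sigma_j$, $G_j$ and error distributions, after an affine change of each $\eta_j$ and a transfer of constants between $G_j$ and $\varepsilon_j$.*

*Proof.* See Section A.5. □

No exclusion restrictions are imposed beyond the order of the equations. Given that order, the path diagram is identified along with the functions.

Some latent variables need no indicators at all. A *chain* is a system
$$\eta_0=\xi,\qquad \eta_j=H_j(\eta_{j-1})+\zeta_j\quad(j=1,\dots,k),\qquad y\mid(\eta_0,\dots,\eta_k)\sim M(\eta_k,\cdot).$$
Here $\xi$ has connected support, and the residuals are independent $N(0,\sigma_j^2)$ variables with $\sigma_j>0$, independent of $\xi$. All links are continuous, $H_1$ is non-constant, and $H_2,\dots,H_k$ are non-affine. The last requirement is needed because an affine link merges two residuals into one. Let $K_j$ be the kernel from $\eta_j$ to $y$.

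**Theorem 3.** *Suppose $N_\tau K_j$ is regular for all $\tau>0$ and $1\le j\le k$. This holds if either*

1. *$M$ is complete and $H_2,\dots,H_k$ are injective; or*
2. *$y=G(\eta_k)+\varepsilon$ with continuous $G$ and independent $\varepsilon$, and each of $H_2,\dots,H_k,G$ tends to infinity in norm at $\pm\infty$ and is not symmetric about a point.*

*Let another chain, of length $\tilde k$ and with any measurement model, give the same distribution of $(\xi,y)$. After affine changes of its latent variables, $\tilde H_j=H_j$ for $j\le\min(k,\tilde k)$, and $\tilde\sigma_j=\sigma_j$ for $j<\min(k,\tilde k)$.*

*Proof.* See Section A.6. □

An unrestricted measurement model can absorb the last links of a chain, so agreement can only be required on the common part. Without residuals, only the composition of the links would be visible.

## 3. Estimation and Stability

Choose units so that $\sigma=1$. Let $\mathcal H$ be the set of $L$-Lipschitz functions on $\mathbb R^{d_\xi}$ that vanish at the origin. Regard $y$ as a point of the compact space $[-\infty,\infty]^{d_y}$, and let $g_1,g_2,\dots$ be dense in the unit ball of the real continuous functions on that space. Given an i.i.d. sample $(\xi_i,y_i)$ and factor scores $\hat\xi_i$, define
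$$Q_n(h,K)=\sum_{l\ge1}2^{-l}\,\frac1n\sum_{i=1}^n\Big[g_l(y_i)-\int g_l\,d\big(N_1K(h(\hat\xi_i))\big)\Big]^2$$
for $h\in\mathcal H$ and Markov kernels $K$.

**Proposition 2.** *Suppose the conditions of Theorem 1 (1) hold, $H\in\mathcal H$, and $n^{-1}\sum_i\min(1,\|\hat\xi_i-\xi_i\|)\to0$ in probability. Let $(\hat H,\hat K)$ minimize $Q_n$ to within $o_P(1)$. Then there are random $a_n,b_n$, with $|a_n|$ bounded away from zero, such that $\hat H-a_nH-b_n\to0$ in probability, uniformly on compact subsets of $\mathcal X$.*

*Proof.* See Section A.7. □

The condition on the scores holds whenever their mean square error tends to zero. It places no restriction on the relative growth of $n$ and $d_x$.

To quantify stability, let $\sigma=1$ and let $H$ be bounded. Define
$$\mathcal E(\delta)=\sup\ \inf_{a,b}\|H-a\tilde H-b\|_\infty,$$
where the supremum is over all triples $(\tilde H,1,\tilde M)$ with $\|\tilde H\|_\infty\le2\|H\|_\infty$ and $\sup_x\|F(H(x))-\tilde F(\tilde H(x))\|\le\delta$.

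**Proposition 3.** *Suppose Assumption 1 holds with $\sigma=1$ and $H$ bounded.*

1. *For every $M$, there is $c>0$ such that $\mathcal E(\delta)\ge c\,(\log(1/\delta))^{-1/2}$ for all small $\delta$.*
2. *Suppose some real function of $y$ is $N(H(\xi),s^2)$ given $\xi$, with $s>0$, as under linear measurement with normal errors. Then there is $C<\infty$ such that $\mathcal E(\delta)\le C(\log(1/\delta))^{-1/2}$ for all small $\delta$.*

*Proof.* See Section A.8. □

Models at distance $\delta=1/n$ cannot be reliably distinguished from $n$ observations. Uniform accuracy of smaller order than $(\log n)^{-1/2}$ therefore requires assumptions on the measurement model.

## 4. Analytical Illustrations

**Example 1 (an interaction measured by one item).** Let $\xi=(\xi_1,\xi_2)'$, and let $y$ be one three-category probit item. The analyst assumes only Assumptions 1 and 2. By Theorem 1 and Proposition 1 (4), whether $H(\xi)=h_1(\xi_1)+h_2(\xi_2)$ is identified. The answer is also unaffected by rescaling $\xi_1$ and $\xi_2$ separately. Hence no change of measurement model can remove a true interaction. If two adjacent categories are merged, the item becomes binary, and for bounded $H$ Theorem 1 (3) leaves only ordinal information about $H$.

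**Example 2 (quadratic indicators).** The curve of $y=\lambda(\eta-c)^2+\varepsilon$, with $\lambda\ne0$, is symmetric. For $0<\beta\le\inf(H-c)^2$, the function $H$ cannot be distinguished from $\sqrt{(H-c)^2-\beta}$. The construction in Section A.3 shows that the competing indicator is again quadratic with an independent additive error. A second quadratic indicator with a different vertex restores identification, by Proposition 1 (2).

**Example 3 (independence of the residual is not enough).** Let $Z,Z'$ be independent standard complex normal variables. Let $\zeta=\log|Z|^2$, which has a reflected Gumbel distribution, and let $y=\eta$ be measured without error. For $0<c<\inf e^H$, put
$$\tilde H=\log(e^H-c),\qquad\tilde\eta=\tilde H(\xi)+\zeta,\qquad \tilde y=\log|e^{\tilde\eta/2}+\sqrt c\,Z'|^2 .$$
Given $\xi$, rotation invariance shows that $e^{\tilde y}$ is distributed as $|e^{\tilde H/2}Z+\sqrt cZ'|^2$, and hence as $e^H|Z|^2=e^y$. Identification fails, although both models have the same independent residual with a real analytic density.

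## 5. Concluding Remarks

A trend among factor scores cannot show whether curvature belongs to the structure or to the measurement of the outcome. The full conditional distribution of the indicators can, provided that the residual is independent and has a normal component, and that the response curve is neither symmetric nor essentially binary.

The analysis has several limitations. The condition on the residual is maintained for all competing models, and Example 3 shows that it cannot simply be dropped. Theorems 2 and 3 require exactly normal residuals. We do not treat vectors $\eta$ whose coordinates lack indicators of their own, and we do not know whether the exceptional set in Proposition 1 (3) can contain a non-zero $b$ when $g_1=g_2$. Finally, Proposition 3 shows that fully assumption-free estimation of the outcome's scale is very slow. Measurement assumptions therefore remain valuable for precision, even where they are not needed for identification.

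## Appendix A. Mathematical Results and Proofs

Write $\mathcal M(r,g)=\max_{|z|\le r}|g(z)|$. An entire function is called real if it is real on $\mathbb R$. Unspecified positive constants may change from line to line. Besides the uniformization theorem and Picard's theorem, we use three classical facts.

**(F1)** (Pólya, 1926.) There is an absolute constant $c_0>0$ such that for all entire $g$ and $p$,
$$\mathcal M(r,g\circ p)\ge\mathcal M\big(c_0\,\mathcal M(r/2,\,p-p(0)),\ g(p(0)+\cdot)\big).$$

**(F2)** (Wiman's theorem; see Heins, 1948.) If $g$ is entire and non-constant, and $\min_{|z|=r}|g(z)|$ stays bounded as $r\to\infty$, then $\liminf r^{-1/2}\log\mathcal M(r,g)>0$.

**(F3)** (Phragmén–Lindelöf theory; see Boas, 1954.) Let $g$ be real, entire, non-constant and bounded on $\mathbb R$. Then $\liminf r^{-1}\log\mathcal M(r,g)>0$. If $g$ is also of exponential type, there is $\tau>0$ with $\limsup r^{-1}\log|g(re^{i\theta})|=\tau\sin\theta$ for $0<\theta<\pi$.

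Taking $\theta$ small shows that a function as in (F3) cannot satisfy
$$\log|g(re^{i\theta})|\le C(1+r\theta^2)\qquad\text{for all }r\ge0,\ |\theta|\le\pi.\tag{4}$$

### A.1. A Common Parametrization of Equivalent Curves.

The next lemma is a Banach-valued version of the classical normalization of an analytic curve.

**Lemma 1.** *Let $F:\mathbb C\to E$ be entire and non-constant, with $F(\bar w)=\overline{F(w)}$. Then $F=\Gamma\circ p$ for holomorphic maps $p:\mathbb C\to Z$ and $\Gamma:Z\to E$, where $Z$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$, and the following hold.*

1. *Only countably many pairs $z\ne z'$ have $\Gamma(z)=\Gamma(z')$. Two continuous maps from a connected space into $Z$ coincide if their compositions with $\Gamma$ are equal and non-constant.*
2. *If $Z=\mathbb C\setminus\{0\}$, then $\Gamma$ extends holomorphically to neither $0$ nor $\infty$.*
3. *Let $\tilde F$ be entire with $\tilde F(\bar w)=\overline{\tilde F(w)}$. Suppose $F\circ H=\tilde F\circ\tilde H$ for continuous real $H,\tilde H$ on a connected space, with $H$ non-constant. Then $\tilde F=\Gamma\circ q$ for a non-constant holomorphic $q:\mathbb C\to Z$, and $p\circ H=q\circ\tilde H$.*
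4. *If $Z=\mathbb C$, then $p$ and $q$ are real.*

*Proof.* **Step 1: local factorization.** Let $f$ be a non-constant holomorphic germ into $E$. Choose a continuous linear functional $\ell$ and a local coordinate $t$ such that $\ell f(t)=\ell f(0)+t^m$. The $m$-th roots of unity $\omega$ with $f(\omega t)\equiv f(t)$ form a group, of order $k$ say. Hence $f(t)=\gamma(t^k)$ for a holomorphic germ $\gamma$.

This germ is injective. Indeed, $f(t)=f(t')$ forces $t'=\omega t$ with $\omega^m=1$. If $\omega$ is outside the group, then $f(\omega t)-f(t)$ has no zero in a small punctured disc.

**Step 2: an identity principle.** Let $\gamma_1,\gamma_2$ be injective germs at $0$. Suppose $\gamma_1(t_n)=\gamma_2(t_n')$, where $t_n,t_n'\to0$ and $t_n\ne0$. We claim that the germs differ by a biholomorphic change of parameter.

They agree at $0$. If $\ell\gamma_1$ is non-constant, then so is $\ell\gamma_2$, and we may choose parameters with $\ell\gamma_j(t)=\ell\gamma_j(0)+t^{m_j}$. Write $t_n=s_n^{m_2}$. Along a subsequence, $t_n'=\omega s_n^{m_1}$ for a fixed root of unity $\omega$. Therefore $\gamma_1(s^{m_2})\equiv\gamma_2(\omega s^{m_1})$. Counting preimages gives $m_1=m_2$, so $\gamma_1(t)=\gamma_2(\omega t)$.

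**Step 3: the surface of branches.** Let $\mathcal Z$ be the set of injective germs $(\mathbb C,0)\to E$ modulo biholomorphic changes of parameter, and put $\Gamma([\gamma])=\gamma(0)$. The maps $t\mapsto[\gamma(t+\cdot)]$ are charts with holomorphic transitions. In these charts $\Gamma$ is holomorphic and injective. By Step 2, distinct points have disjoint neighborhoods, so each component of $\mathcal Z$ is a Riemann surface.

By Steps 1 and 2, every non-constant holomorphic map $f$ from a plane domain into $E$ has a holomorphic lift $f^\sharp$ with $\Gamma\circ f^\sharp=f$. Where $f=\gamma\circ\pi$ with $\gamma$ injective, the lift is $f^\sharp(w)=[\gamma(\pi(w)+\cdot)]$.

Let $D=\{(z,z'):z\ne z',\ \Gamma(z)=\Gamma(z')\}$. Step 2 shows that $D$ has no accumulation point off the diagonal, and local injectivity shows that it has none on the diagonal. Each point of $D$ is thus isolated in the union of $D$ and the diagonal. A connected subset of this union with more than one point must lie in the diagonal. This proves the second assertion of part 1, even for maps into $\mathcal Z$.

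**Step 4: conclusion.** Put $p=F^\sharp$, and let $Z$ be the component that contains its image. It is not compact, because it carries a non-constant holomorphic function. Its universal cover is not the disc, because $p$ is non-constant. By uniformization, $Z$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$. The discrete set $D\cap Z^2$ is then countable.

Suppose $\Gamma$ extended over a puncture. The extension would have a lift, which by Step 3 equals the identity on a punctured disc. The identity of $\mathbb C\setminus\{0\}$ would then converge in $Z$ at the puncture, which is impossible. This proves part 2.

In part 3, the range of $H$ is a non-degenerate interval, so $F\circ H$ and $\tilde F$ are non-constant. Put $q=\tilde F^\sharp$. Step 3 gives $p\circ H=q\circ\tilde H$, and hence $q$ maps into $Z$.

Finally, $[\gamma]\mapsto[t\mapsto\overline{\gamma(\bar t)}]$ is an antiholomorphic involution of $Z$ that fixes the points of $p(\mathbb R)$ and $q(\mathbb R)$. If $Z=\mathbb C$, an affine change of coordinate turns it into complex conjugation. □

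### A.2. The Four Types of Response Curve.

**Lemma 2.** *Let $F=\Gamma\circ p$ be a non-constant response curve, factored as in Lemma 1. Exactly one of the following holds.*

- *Type I: $Z=\mathbb C$ and $p$ has degree one.*
- *Type II: $Z=\mathbb C$ and $p$ has degree two.*
- *Type III: $Z=\mathbb C\setminus\{0\}$ and $p(w)=Ae^{i\omega w}$ with real $\omega\ne0$.*
- *Type IV: $Z=\mathbb C$ and $p$ is bounded on $\mathbb R$.*

*If $\tilde F=\Gamma\circ q$ in Lemma 1 (3) is also a response curve, then $q$ has the same type as $p$. In Type II their leading coefficients have the same sign.*

*Proof.* We first record two claims.

*Claim A. Let $g$ be entire, non-constant and bounded on an unbounded connected set. If $S$ is entire and $\log\mathcal M(r,g\circ S)=O(r^2)$, then $S$ is a polynomial.*

The minimum modulus of $g$ is bounded. Hence (F1) and (F2) give $\mathcal M(r/2,S)=O(r^4)$, which proves the claim.

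*Claim B. Let $g$ be real, entire and non-constant. Let $S$ be a real polynomial of degree $m\ge1$ with $|g(S(w))|\le e^{C(\operatorname{Im}w)^2}$. Then $m=1$ if $g$ is bounded on $\mathbb R$, and $m=2$ otherwise.*

After a change of sign, the leading coefficient $a$ of $S$ is positive. For large $r$, the equation $S(w)=re^{i\theta}$ has a solution $w=(r/a)^{1/m}e^{i\theta/m}+O(1)$, uniformly in $|\theta|\le\pi$. Therefore
$$\log|g(re^{i\theta})|\le C(1+r^{2/m}\theta^2).\tag{5}$$
If $g$ is bounded on $\mathbb R$ and $m\ge2$, this gives the impossible bound (4). If $g$ is unbounded on $\mathbb R$, then $m$ is even, since $g$ is bounded on $S(\mathbb R)$. By (5), the function $g(z^2)$ is bounded on $\mathbb R$, and it satisfies (4) if $m\ge4$. Hence $m=2$.

**The case $Z=\mathbb C$.** Choose an event $B$ such that $g=\Gamma(\cdot)(B)$ is non-constant. The function $g$ is real and bounded on the interval $p(\mathbb R)$, and so it is a real entire function.

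If $p(\mathbb R)$ or $q(\mathbb R)$ is unbounded, eq. (2) and Claim A show that both $p$ and $q$ are polynomials. By Claim B they have the same degree, which is one or two. In degree two, leading coefficients of opposite sign would make $g$ bounded on both half-lines, contrary to Claim B. The remaining possibility is Type IV for both.

**The case $Z=\mathbb C\setminus\{0\}$.** Write $p=e^P$ with $P$ entire. By Lemma 1 (2), there is an event $B$ such that the Laurent series of $\Gamma(\cdot)(B)$ has a non-zero term of positive degree. Let $g_+$ be the sum of its terms of non-negative degree.

The difference $\Gamma(z)(B)-g_+(z)$ is bounded for $|z|\ge1$, and $g_+$ is bounded for $|z|\le1$. Thus $g_+\circ p$ is bounded on $\mathbb R$, and $\log\mathcal M(r,g_+\circ p)=O(r^2)$. The maximum modulus of $g_+$ grows at least linearly, so (F1) gives $\log\mathcal M(r,p)=O(r^2)$. Hence $P$ is a polynomial.

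If $p(\mathbb R)$ were unbounded, Claim A applied to $g_+$ would make $p$ a non-constant polynomial without zeros. So $p$ is bounded on $\mathbb R$. The same argument at the other puncture bounds $1/p$. It follows that $P=\alpha+iS$ for a constant $\alpha$ and a real polynomial $S$.

The function $g(z)=\Gamma(e^{\alpha+iz})(B)$ is entire, non-constant and periodic, and it is real because it is real on $S(\mathbb R)$. Claim B gives $\deg S=1$. The same reasoning applies to $q$. □

### A.3. Proof of Theorem 1.

**Part 1 and the second assertion of part 2.** Constant curves and curves of Type IV are essentially binary. We are therefore in Type I, II or III, and $p\circ H=q\circ\tilde H$. By Lemma 1 (1), $F$ is symmetric about $c$ exactly when $p$ is. Among these three types, this means Type II with vertex $c$.

In Type I, the relation between $H$ and $\tilde H$ is affine. In Type III, the continuous function $\omega H-\tilde\omega\tilde H$ takes values in a discrete set, and so it is constant. In Type II, completing the squares and dividing by the leading coefficient of $p$ gives the stated relation.

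**The first assertion of part 2.** Let $J$ be Poisson with mean $\beta/(2\sigma^2)$. Given $J$, let $W$ be chi-square with $2J$ degrees of freedom (Siegel, 1979), independently of $\zeta$. Comparing characteristic functions shows that
$$(v+\zeta)^2\overset d=(u+\zeta)^2+\sigma^2W\qquad\text{whenever }v^2=u^2+\beta .$$
By symmetry, $F(c+v)=\mathbb EM(c+|v+\zeta|,\cdot)$. We thus obtain an equivalent triple by taking $\tilde\sigma=\sigma$ and
$$\tilde M(z,\cdot)=\mathbb EM\big(c+\sqrt{z^2+\sigma^2W},\cdot\big).$$

**Part 3.** We may take $\sigma=1$. Let $I$ be a compact interval that contains $0$ and the range of $H$. Put $\mu=F(0)$, $f_B=F(\cdot)(B)$ and $\gamma_B=\Gamma(\cdot)(B)$. If $\mu(B)=0$, both functions vanish. Otherwise $f_B>0$ on $\mathbb R$, and $\gamma_B$ is real. All constants below are independent of $B$.

*Step 1: the measures $F(v)$ are uniformly comparable.* Choose $r_0$ such that $c_0\mathcal M(r_0/2,p-p(0))\ge\sup_{\mathbb R}|p-p(0)|$. By (F1) and eq. (2), there is $v_B\in[-r_0,r_0]$ with
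$$\sup_{\mathbb R}f_B\le\mathcal M(r_0,f_B)\le e^{r_0^2/2}f_B(v_B).$$
Let $\ell=\log f_B$. The function $\ell(v)+v^2/2$ is the logarithm of a Laplace transform, and hence convex. So
$$\ell(v)\ge\ell(v_B)+\ell'(v_B)(v-v_B)-(v-v_B)^2/2 .$$
Maximizing the right side over $v$ and comparing with the previous display gives $|\ell'(v_B)|\le r_0$. The same two displays then give $\ell\ge\sup_{\mathbb R}\ell-C$ on $I$. Consequently
$$f_B\le C\mu(B)\ \text{ on }\mathbb R,\qquad f_B\ge C^{-1}\mu(B)\ \text{ on }I.\tag{6}$$

*Step 2: $\Gamma$ grows slowly.* By (F3), $\mathcal M(r,p)$ grows at least exponentially in $r$. Combining this with (F1), (2) and (6) gives
$$|\gamma_B(z)|\le\mu(B)\exp\{C\log^2(2+|z|)\}.\tag{7}$$
Cauchy's estimate and (6) now give a constant $\kappa>0$ and a bounded open interval $U\supset p(I)$ such that $\gamma_B\ge\kappa\mu(B)$ on $U$.

*Step 3: new response curves.* Let $q$ be a real trigonometric polynomial with period $2\pi/\omega$ and $q(\mathbb R)\subset U$. By (7),
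$$|\gamma_B(q(w))|\le\mu(B)\,e^{C(1+(\operatorname{Im}w)^2)} .$$
Write $\Gamma(q(u))=\sum_k\nu_ke^{ik\omega u}$ with $\nu_k\in E$. Shifting the contour in the formula for $\nu_k$ gives $|\nu_k(B)|\le C\mu(B)e^{-k^2/C}$. For small $\tilde\sigma>0$, define
$$\tilde M(z,\cdot)=\sum_k\nu_k\,e^{k^2\omega^2\tilde\sigma^2/2}\,e^{ik\omega z}.$$
This is a real measure. Its total mass is one, because $\Gamma(z)$ has total mass one for every $z$. For small enough $\tilde\sigma$, the number $\tilde M(z,B)$ differs from $\gamma_B(q(z))$ by at most $\kappa\mu(B)$, uniformly in $z$ and $B$. Hence $\tilde M$ is a Markov kernel, and $N_{\tilde\sigma}\tilde M=\Gamma\circ q$.

*Step 4: the choice of $q$.* It suffices to treat a continuously differentiable $T$ with $T'>0$. Take a compact interval $U'\subset U$ with $p(I)$ in its interior. Extend $T^{-1}$ from $T(U')$ to a periodic $C^1$ function with values in $U$, and approximate this function in $C^1$ by a trigonometric polynomial $q$.

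For a close approximation, $q$ takes values in $U$, is increasing on $T(U')$, and maps $T(U')$ over $p(I)$. With this branch of the inverse, $\tilde H=q^{-1}(p(H))$ belongs to an equivalent triple by Step 3. It tends uniformly to $T(p(H))$ as the approximation improves.

**The final assertion.** Sufficiency is part 1. If $F$ is symmetric, choose $H$ bounded away from $c$ and use part 2 with a small $\beta>0$. If $F$ is essentially binary, choose $H$ bounded. The functions $T(p(H))$ do not all lie in the closed two-dimensional space $\{aH+b\}$, so part 3 gives non-identification. □

### A.4. Proof of Proposition 1.

In each case $F$ is non-constant. By Lemma 1 (1), a curve of Type I is regular.

**Part 1.** If $F(w)=F(w')$, completeness gives $\varphi_\sigma(\cdot-w)=\varphi_\sigma(\cdot-w')$. Hence $w=w'$.

**Part 2.** In Types III and IV, $p(\mathbb R)$ is relatively compact in $Z$. Then $F(\mathbb R)$ is relatively compact in total variation, and hence tight. Type II is symmetric. Only Type I remains.

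**Part 3.** Let $f_j=N_\sigma g_j$. These functions are entire, bounded on horizontal strips, and strictly monotone on $\mathbb R$. They have no non-zero period: a real period contradicts monotonicity, and a non-real period would make them bounded on $\mathbb C$.

If $F$ is not of Type I, then at most one value of $p$ is taken at exactly one point. For Type IV this follows from Picard's theorem. Since $p(0)\ne p(1)$, there are $v\in\{0,1\}$ and $w\ne v$ with $p(w)=p(v)$, and so
$$f_1(w)=f_1(v),\qquad f_2(w-b)=f_2(v-b).$$
The first equation leaves countably many pairs $(v,w)$, which do not depend on $b$. For each pair, the second equation has only countably many solutions $b$, because $w-v$ is not a period of $f_2$.

**Part 4.** By relabeling we may take $b>0$. Write $f=f_1=f_2$. Strict monotonicity excludes Types II and III.

In Type IV, $p$ is monotone and bounded on $\mathbb R$, and we may take it to be increasing. Put $z_0=p(-\infty)$ and $\rho(v)=p(v)-z_0>0$. There are entire functions $\gamma_1,\gamma_2$ with
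$$f(v)=\gamma_1(\rho(v)),\qquad f(v-b)=\gamma_2(\rho(v)),$$
and both vanish at zero. In the normal and the logistic case, $\log f(v-b)/\log f(v)\to1$ as $v\to-\infty$. The two zeros therefore have the same order $m$, and $f(v-b)/f(v)$ has a positive limit. In the normal case this ratio tends to zero, a contradiction.

In the logistic case, $f(v)\sim Ce^{av}$ for some $a>0$, so $e^{-av/m}\rho(v)$ has a positive limit. Write $\gamma_j=h_j^m$ near zero, with real analytic $h_j$ and $h_j'(0)>0$. For very negative $v$,
$$\rho(v-b)=\vartheta(\rho(v)),\qquad \vartheta=h_1^{-1}\circ h_2,\qquad\vartheta'(0)=e^{-ab/m}\in(0,1).$$
Koenigs' theorem (Milnor, 2006, Theorem 8.2) gives a holomorphic germ $\chi$ with $\chi(0)=0$, $\chi'(0)=1$ and $\chi\circ\vartheta=\vartheta'(0)\chi$. The function $e^{-av/m}\chi(\rho(v))$ has period $b$ and converges as $v\to-\infty$, so it is constant. Thus $f(v)$ is a convergent power series in $e^{av/m}$ for very negative $v$. By the identity theorem, $f$ has the period $2\pi im/a$, which was excluded in part 3. □

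### A.5. Proof of Theorem 2.

**Step 1: one equation.** We drop the index $j$. The kernel $M$ is complete. Indeed, if $\rho$ is annihilated by $M$, the Fourier transform of its image under $G$ vanishes on a dense set, and $G$ is injective.

By Theorem 1 we can change the units of $\tilde\eta$ so that $\tilde H=H$. The identity theorem then gives $\tilde F=F$. With $\phi$ denoting characteristic functions, this says
$$\phi_\varepsilon(t)\,N_\sigma e^{it'G}=\phi_{\tilde\varepsilon}(t)\,N_{\tilde\sigma}e^{it'\tilde G}\qquad\text{for all }t.\tag{8}$$

Suppose $\tau^2=\tilde\sigma^2-\sigma^2>0$. For small $t$, cancelling $N_\sigma$ shows that $e^{it'G}$ is a non-zero multiple of $N_\tau e^{it'\tilde G}$. It thus has an entire extension bounded by $Ce^{C(\operatorname{Im}z)^2}$. The same holds for its reciprocal, by using $-t$.

The extension is therefore $e^P$ with $|\operatorname{Re}P(z)|\le C(1+(\operatorname{Im}z)^2)$. Such a $P$ is a polynomial of degree at most two. Its real part is bounded on horizontal strips, so $P(z)=i\alpha z+P(0)$ with $\alpha$ real. By continuity $t'G$ is affine for all small $t$, and hence $G$ is affine. Injectivity of $N_\tau$ then shows that $\tilde G$ is affine with the same slope $\lambda\ne0$. The case $\tilde\sigma<\sigma$ leads to the same conclusion, with the roles exchanged.

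If $G$ is not affine, this is a contradiction. If $G$ is affine, the conditional covariances give $\sigma^2\lambda\lambda'+\operatorname{Cov}\varepsilon=\tilde\sigma^2\lambda\lambda'+\operatorname{Cov}\tilde\varepsilon$, again a contradiction. Hence $\tilde\sigma=\sigma$.

Cancelling $N_\sigma$ in (8) now shows that $G(z)+\varepsilon$ and $\tilde G(z)+\tilde\varepsilon$ have the same distribution for every $z$. So $G-\tilde G$ is constant, and $\tilde M=M$.

**Step 2: induction.** Suppose $(\xi,\eta_1,\dots,\eta_{j-1},y_j,\dots,y_{d_\eta})$ has the same distribution in both systems. This holds for $j=1$. The support of $(\xi,\eta_1,\dots,\eta_{j-1})$ is the connected set $\mathcal X\times\mathbb R^{j-1}$. Step 1 therefore identifies the $j$-th structural equation and its measurement kernel $M_j$.

Let $V=(\xi,\eta_1,\dots,\eta_{j-1},y_{j+1},\dots,y_{d_\eta})$. Since $y_j$ is independent of $V$ given $\eta_j$,
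$$P(V\in A,\ y_j\in\cdot)=\int M_j(z,\cdot)\,P(V\in A,\ \eta_j\in dz)$$
in both systems. The integrating measure has a density, so completeness determines it. Thus $(V,\eta_j)$ has the same distribution in both systems, which completes the induction. □

### A.6. Proof of Theorem 3.

Put $F_j=N_{\sigma_j}K_j$, so that $K_j=F_{j+1}\circ H_{j+1}$ for $j<k$.

**The sufficient conditions.** Under condition 1, each $K_j$ is a composition of injective operations on finite measures, followed by $M$. It is therefore complete.

Under condition 2, no $N_\tau K_j$ is tight. We use downward induction on $j$. The kernel $K_k$ is not symmetric because $G$ is not. If $F_{j+1}$ is regular, it is of Type I, and by Lemma 1 (1) a symmetry of $K_j$ would be a symmetry of $H_{j+1}$. Proposition 1 (2) thus applies at every level.

**Uniqueness.** Suppose $F_j\circ H_j=\tilde F_j\circ\tilde H_j$, as holds for $j=1$. By Theorem 1 we may change the units of $\tilde\eta_j$ so that $\tilde H_j=H_j$. Then $N_{\sigma_j}K_j=N_{\tilde\sigma_j}\tilde K_j$.

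Let $j<\min(k,\tilde k)$ and put $\tau^2=|\tilde\sigma_j^2-\sigma_j^2|$. If $\tilde\sigma_j>\sigma_j$, then
$$F_{j+1}(H_{j+1}(z))=(N_\tau\tilde K_j)(z),\qquad z\in\mathbb R .$$
This is an equivalence between models whose structural functions are $H_{j+1}$ and the identity. Since $F_{j+1}$ is regular, $H_{j+1}$ is affine, a contradiction. If $\tilde\sigma_j<\sigma_j$, then $(N_\tau K_j)(z)=\tilde F_{j+1}(\tilde H_{j+1}(z))$. Regularity of $N_\tau K_j$ makes $\tilde H_{j+1}$ affine, again a contradiction.

Hence $\tilde\sigma_j=\sigma_j$ and $\tilde K_j=K_j$. This is the induction hypothesis for $j+1$. □

### A.7. Proof of Proposition 2.

Put $f_l^K(v)=\int g_l\,d(N_1K(v))$. These functions are bounded by one and are $1$-Lipschitz. Give $\Theta=\{(h,(f_l^K)_l)\}$ the topology of locally uniform convergence in each coordinate.

The space $\Theta$ is compact. For $h$ this is the Arzelà–Ascoli theorem. For a sequence of kernels $K_n$, the measures $\varphi_1(z)\,dz\,K_n(z,dy)$ are tight. Any weak limit has the same first marginal, so it has the same form with some kernel $K$. Integrating $g_l(y)e^{vz-v^2/2}$, which is uniformly integrable, gives $f_l^{K_n}(v)\to f_l^K(v)$ along the subsequence.

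Replacing $\hat\xi_i$ by $\xi_i$ changes $Q_n$ by $o_P(1)$, uniformly on $\Theta$. The loss is bounded and continuous on a compact parameter space. By the uniform law of large numbers, $Q_n$ converges uniformly in probability to
$$\text{constant}+\sum_l2^{-l}\,\mathbb E\big[f_l^M(H(\xi))-f_l^K(h(\xi))\big]^2 .$$
The minimizers of this limit form a compact set $\Theta_0$ of equivalent triples, and the distance from the estimator to $\Theta_0$ tends to zero in probability. By Theorem 1, each element of $\Theta_0$ has $h=aH+b$ on $\mathcal X$ with $a\ne0$. Compactness bounds $|a|$ away from zero. □

### A.8. Proof of Proposition 3.

Put $L=\|H\|_\infty$, and let $\Phi$ be the standard normal distribution function.

**Part 1.** Let $R=L+\sqrt{2\log(1/\delta)}$ and $M_R(z,\cdot)=M(|z+R|-R,\cdot)$. For $|v|\le L$,
$$\|N_1M_R(v)-F(v)\|\le2\Phi(L-R)\le\delta .$$
The kernel $M_R$ is symmetric about $-R$. By Theorem 1 (2), whose construction keeps $\tilde\sigma=1$, the triple $(H,1,M_R)$ is equivalent to one with
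$$\tilde H=\sqrt{(H+R)^2-R^2/2}-R/\sqrt2 .$$
As $R\to\infty$, the derivative of $\tilde H$ with respect to $H$ tends uniformly to $\sqrt2$. So for small $\delta$, we have $\|\tilde H\|_\infty\le2L$, and the range of $\tilde H$ is at least as long as that of $H$.

The second derivative of $H$ with respect to $\tilde H$ is $(1+o(1))/(2R)$. Every affine function of $\tilde H$ thus differs from $H$ by at least $c/R$ somewhere.

**Part 2.** Let $Y$ be the stated function of $y$. Define $k$ by $\Phi(-ks-L/s)=2\delta$, so that $k$ is of exact order $\sqrt{\log(1/\delta)}$. Let $B_\pm=\{\pm Y>ks^2\}$. Under the true model these events have conditional probability at least $2\delta$. Mills' ratio gives, uniformly in $x$,
$$\log P(B_\pm\mid\xi=x)=\log\Phi(-ks)\pm kH(x)+O(1).$$
Under a competing triple, the same probabilities are changed by at most a factor of two. The functions
$$\psi_\pm(u)=\log\tilde F(u)(B_\pm)+u^2/2-\log\Phi(-ks)$$
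are convex. Since $|\tilde H|\le2L$, they satisfy $\psi_\pm(\tilde H)=\pm kH+O(1)$.

Let $\ell_\pm$ be the chords of $\psi_\pm$ over the closure of the range of $\tilde H$. Then $\ell_++\ell_-=O(1)$ at both endpoints, and hence between them. Convexity gives
$$kH\le\ell_+(\tilde H)+O(1),\qquad -kH\le\ell_-(\tilde H)+O(1)=-\ell_+(\tilde H)+O(1).$$
Therefore $\|H-\ell_+(\tilde H)/k\|_\infty\le C/k$, with $C$ independent of the competing triple. □
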